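# Linear min–max bounds for odd cycles in signed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\tau$ be the least number of nodes that meet all odd cycles of a signed graph, and let $\nu$ be the largest number of node-disjoint odd cycles. For the sign pattern of a zero-one quadratic program, $\tau$ counts the variables that must be fixed to make the edge relaxation tight for all objectives with that pattern. Reed proved that $\tau$ is bounded by a function of $\nu$ unless the graph contains a large Escher wall, a projective-planar obstruction. We show that the bound is linear: if there is no Escher minor of order at least $h\ge 2$, then $\tau\le h^{O(1)}\nu$. If there is no odd-$K_t$ minor, then $\tau$ is within a factor $t^{O(1)}$ of the best half-integral packing of odd cycles. For classes closed under signed minors, each hypothesis is necessary for the corresponding linear bound. All results concern unit node weights.

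**Keywords:** odd cycle; signed graph; odd minor; Erdős–Pósa property; cycle relaxation; zero-one quadratic programming.

## 1 Introduction

Let $G=(V,E)$ be a graph with a set $\Sigma\subseteq E$ of negative edges. A cycle is *odd* if it has an odd number of negative edges, and a *transversal* is a set of nodes meeting every odd cycle. We study the smallest size of a transversal,

$$\tau=\min\{x(V): x(V(C))\ge 1 \text{ for all odd cycles } C,\ x\in\{0,1\}^V\}. \tag{COV}$$

This number has a direct meaning for the problem

$$\max\{c^Tx+x^TQx : x\in\{0,1\}^n\}. \tag{QP}$$

The signs of the quadratic coefficients define a signed graph. The edge relaxation of (QP) is tight for all objectives with these signs exactly when there is no odd cycle, see Michini [12]. Hence $\tau$ is the number of variables that must be fixed to reach that situation.

The linear relaxation of (COV), whose value we call $\tau^*$, is dual to the problem of packing odd cycles. Let $\nu$ be the largest number of node-disjoint odd cycles. Let $\nu_2$ be the largest size of a list of odd cycles, repetitions allowed, that uses each node at most twice. Then

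$$\nu\le \nu_2/2\le\tau^*\le\tau .$$

For the analogous problems with weights on the edges, the cases of equality are understood. Integral packing equals covering for all nonnegative integer weights if and only if there is no odd-$K_4$ minor [21]. For fractional or half-integral packing, the excluded minor is odd-$K_5$ [9, 7]. Michini [12] used Guenin's theorem [9] to determine the sign patterns for which the cycle relaxations of the cut polytope and of (QP) are tight. We ask the approximate question for nodes: for which sign patterns do packings of odd cycles certify $\tau$ up to a constant factor?

One obstruction is topological. An *Escher graph* is a signed graph drawn in the projective plane so that its odd cycles are exactly its one-sided cycles. Its *order*, assumed positive, is the face-width of the drawing. An Escher graph of order $h$ has $\nu=1$ and $\tau=h$. An *Escher minor* is a signed minor that is an Escher graph. In the following statements, $c$ is an absolute constant.

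**Theorem 1.** *Let $h\ge2$. If $(G,\Sigma)$ has no Escher minor of order at least $h$, then $\tau\le h^c\,\nu$.*

**Theorem 2.** *Let $t\ge 3$. If $(G,\Sigma)$ has no odd-$K_t$ minor, then $\tau\le t^c\,\nu_2$.*

For minor-closed classes, neither hypothesis can be weakened.

**Proposition 1.** *Let $\mathcal G$ be a minor-closed class of signed graphs. Then $\tau=O(\nu)$ on $\mathcal G$ if and only if the Escher graphs in $\mathcal G$ have bounded order. Moreover, $\tau=O(\nu_2)$ on $\mathcal G$ if and only if $\tau=O(\tau^*)$ on $\mathcal G$, and this holds if and only if $\mathcal G$ omits some odd-$K_t$.*

Both theorems follow from one approximate min–max relation. Let $\pi$ be the maximum of $h_1+\dots+h_k$ over all families of node-disjoint subgraphs having Escher minors of orders $h_1,\dots,h_k$. An odd cycle is an Escher graph of order one, so $\nu\le\pi$.

**Theorem 3.** *Let $t\ge 3$. If $(G,\Sigma)$ has no odd-$K_t$ minor, then $\pi\le\tau\le t^c\,\pi$.*

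The polynomial dependence on $t$ also gives a bound for arbitrary signed graphs.

**Corollary 1.** *Every signed graph satisfies $\tau\le\nu_2^{\,c}$.*

**Corollary 2.** *If the signed graph of* (QP) *has no Escher minor of order at least $h\ge 2$, then* (QP) *can be solved in time $2^{h^c\nu}$ times a polynomial in the input size.*

The closest earlier work is that of Reed [14]. He bounded $\tau$ by a function of $\nu$ for graphs without an Escher wall of given height, and by a function of $\nu_2$ for all graphs. High Escher walls are Escher graphs of large order. Conversely, an Escher graph of large enough order contains an Escher wall of any prescribed height, by [17]. So Theorem 1 gives a linear bound under Reed's own hypothesis.

**Table 1:** Earlier bounds and new bounds. Here $f$ stands for an unspecified function.

| Condition on $(G,\Sigma)$ | Earlier | This paper |
|---|---|---|
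| no Escher minor of order $\ge h$ | $\tau\le f(h,\nu)$ [14] | $\tau\le h^c\nu$ |
| no odd-$K_t$ minor | $\tau\le f(\nu_2)$ [14] | $\tau\le t^c\nu_2$ |
| none | $\tau\le f(\nu_2)$ [14] | $\tau\le\nu_2^{\,c}$ |

Linear bounds were known for embedded graphs. In the plane, Fiorini et al. [5] proved $\tau\le10\nu$, and Král', Sereni and Stacho [11] proved $\tau\le6\nu$. Kawarabayashi and Nakamoto [10] bounded $\tau$ in terms of $\nu$ on each orientable surface, and Schlomberg, Thiele and Vygen [20] gave constant-factor bounds there for more general families of cycles. Conforti et al. [2] covered the two-sided odd cycles on any surface, with a factor exponential in the genus.

Our proof uses the polynomial bounds for the graph minor structure theorem due to Gorsky, Seweryn and Wiederrecht [8]. Choi et al. [1] built on the same work to prove a polynomial grid theorem for a width parameter based on $\nu$.

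Section 2 collects the tools, and Section 3 gives examples. Section 4 treats graphs on a surface, and Section 5 adds vortices. The results above are proved in Section 6.

## 2 Preliminaries on signed graphs and surfaces

Graphs may have parallel edges. We usually write $G$ for $(G,\Sigma)$, and call $G$ *balanced* if it has no odd cycle. A *minor* is obtained by deleting nodes and edges, reversing the signs on a cut, and contracting positive edges. An *odd-$K_t$* is a $K_t$ with all edges negative.

The parameters $\tau,\nu,\nu_2,\pi$ do not increase under taking minors, and they are superadditive over node-disjoint subgraphs. Results on cycles of odd length transfer to signed graphs by subdividing each positive edge once.

The *face-width* of a graph drawn in a surface other than the sphere is the least number of points in which a non-contractible closed curve meets it. A best curve can be chosen simple and meeting the graph only in nodes. Deleting a node lowers the face-width by at most one. We refer to [13] for graphs on surfaces.

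A graph is *$a$-nearly embedded* if it is a union $G_0\cup G_1\cup\dots\cup G_q$ with $q\le a$ such that:

- $G_0$ is drawn in a surface of Euler genus at most $a$;
- the *vortices* $G_1,\dots,G_q$ are pairwise disjoint, and there are disjoint closed discs $D_1,\dots,D_q$ such that $G_0$ meets $D_i$ exactly in $V(G_0)\cap V(G_i)\subseteq\partial D_i$;
- each node of $G_i$ is assigned a closed arc of $\partial D_i$, which contains the node if it belongs to $G_0$; nodes adjacent in $G_i$ have intersecting arcs, and no point lies in more than $a$ arcs.

We use the following known results.

**Theorem 4** ([11]). *Every planar signed graph satisfies $\tau\le 6\nu$.*

**Theorem 5** (Geelen et al. [6]). *There is $m_0=O(t\sqrt{\log t})$ with the following property. Suppose that $G$ has no odd-$K_t$ minor, and consider the branch sets of a $K_m$ minor of the underlying graph, where $m\ge m_0$. Then there is a set $X$ of fewer than $8t$ nodes such that the block of $G-X$ meeting all branch sets disjoint from $X$ is balanced.*

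**Theorem 6** ([19], with the bounds of [8]). *Every graph with no $K_m$ minor has a tree decomposition in which each torso becomes $a$-nearly embedded after deleting at most $a$ nodes, where $a=m^{O(1)}$.*

The *torso* of a bag is the graph induced on it, with each intersection with a neighbouring bag made into a clique. We also need three standard facts.

- **(F1)** If a graph drawn in a surface other than the sphere has face-width at least two, then it has a block all of whose faces are discs bounded by cycles [13, Section 5.5].
- **(F2)** A graph of Euler genus $g$ and radius $r$ has treewidth $O((g+1)r)$ [3].
- **(F3)** In a graph of treewidth $w$, a family of connected subgraphs with no $k+1$ disjoint members is met by some $k(w+1)$ nodes [16].

**Lemma 1.** *An Escher graph of order $h$ has $\nu=1$, $\tau=h$ and $\nu_2\ge h/7$. Hence every signed graph satisfies $\pi\le\tau$ and $\pi\le7\nu_2$.*

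*Proof.* Any two one-sided closed curves in the projective plane meet. So $\nu\le1$, and the nodes $v_1,\dots,v_h$ on a curve attaining the face-width form a transversal. After deleting fewer than $h$ nodes the face-width is still positive, so a one-sided cycle remains. Thus $\nu=1$ and $\tau=h$.

Since $\nu_2\ge2$, we may assume $h\ge12$. Cut along the curve to get a disc with boundary nodes $v_1,\dots,v_h,v_1',\dots,v_h'$ in this order, and let $m=\lfloor h/2\rfloor$.

There are $m$ disjoint paths from $\{v_1,\dots,v_m\}$ to $\{v'_1,\dots,v'_m\}$. Otherwise Menger's theorem gives a curve across the disc that separates these sets and meets fewer than $m$ nodes. We could extend it along the boundary, through at most $h-m$ further nodes, until its ends are antipodal. This contradicts the definition of $h$.

Call these paths $P_1,\dots,P_m$, where $P_i$ joins $v_i$ to $v'_{m+1-i}$. In the same way, take disjoint paths $Q_1,\dots,Q_m$, in their planar order, from $\{v_{m+1},\dots,v_{2m}\}$ to the corresponding primed nodes. Each $P_i$ meets each $Q_j$.

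For $2\le i\le\lceil m/2\rceil$, the graph $P_i\cup Q_i\cup P_{m+1-i}$ connects $v_i$ to $v_i'$, so it contains an odd cycle after regluing. We have omitted the outermost paths, and the others touch the boundary only at their ends. Therefore no node lies on more than two of these cycles, and $\nu_2\ge(h-5)/4\ge h/7$. □

Call $G$ *critical* if every node belongs to a minimum transversal. Call it *$K$-cohesive* if, for every set $S$ of at most $K$ nodes, the union of the odd cycles of $G-S$ is connected or empty. In that case $G-S$ is $(K-|S|)$-cohesive, and so is each subgraph of $G-S$ that contains all its odd cycles.

The next lemma is a quantitative form of the usual minimal-counterexample argument, as in [14].

**Lemma 2.** *Let $\mathcal G$ be closed under subgraphs. If $\tau\le C\pi$ for all critical $K$-cohesive members of $\mathcal G$, then $\tau\le(C+K)\pi$ on $\mathcal G$.*

*Proof.* We show by induction on $|V|$ that every unbalanced $G\in\mathcal G$ has $\tau\le(C+K)\pi-K$. If $G$ is critical and $K$-cohesive, this holds because $\pi\ge1$. If a node $v$ is in no minimum transversal, then $\tau(G-v)=\tau(G)$ and induction applies.

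Otherwise there is a set $S$ of at most $K$ nodes such that the odd cycles of $G-S$ lie in two disjoint unbalanced subgraphs $G'$ and $G''$. Then

$$\tau(G)\le K+\tau(G')+\tau(G'')\le (C+K)\pi(G)-K.\qquad\square$$

## 3 Examples

The first example concerns Theorem 1.

**Example 1.** For even $h\ge4$, let $W_h$ be the $h\times h$ grid with positive edges, together with a negative edge from $(1,i)$ to $(h,h+1-i)$ for each $i$. Drawing the negative edges through a crosscap shows that $W_h$ is an Escher graph.

Any set of fewer than $h/2$ nodes misses some row and some pair of columns $i$, $h+1-i$, and hence misses an odd cycle. The first row is a transversal. So the order of $W_h$ lies between $h/2$ and $h$.

The disjoint union of $k$ copies has $\nu=k$ and $\tau\ge kh/2$. Thus the factor in Theorem 1 must grow at least linearly with $h$.

The second example shows that the factor in Theorem 2 must depend on $t$.

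**Example 2.** For every $\ell$ there is a graph, on $n$ nodes say, with girth at least $\ell$ and no stable set larger than $n/4$ [4]. Make all its edges negative. A balanced induced subgraph is bipartite, so $\tau\ge n/2$. The vector with all entries $1/\ell$ shows that $\tau^*\le n/\ell$.

## 4 Covering odd cycles on a surface

**Proposition 2.** *A signed graph drawn in a surface of Euler genus $g$ has $\tau\le500(g+1)^2\pi$.*

*Proof.* We use induction on $g$, starting from Theorem 4. We may assume that $g\ge1$ and that $G$ is connected, unbalanced and cellularly embedded. Put $p=\pi(G)\ge1$ and $R=50(2g+1)p$. Let $\hat G$ be obtained by placing a new node in each face and joining it to all corners of that face. Distances are measured in $\hat G$ or in its lifts to covering surfaces.

Suppose that $\hat G$ has a non-contractible cycle of length at most $10R$. Delete its nodes from $G$ and cut the surface along it. What remains is drawn in one or two surfaces of Euler genus at most $g-1$. By induction and superadditivity,

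$$\tau\le10R+500g^2p=500(g+1)^2p.$$

So we may assume that every closed walk of length at most $10R$ in $\hat G$ is contractible.

Let $\gamma$ be a shortest path or an isometric non-contractible cycle of $\hat G$. Consider the cover of the surface associated with the fundamental group of $\gamma$. It contains a lift $\tilde\gamma$ that projects bijectively onto $\gamma$. Let $N(\gamma)$ be the subgraph of $G$ induced by its nodes at distance at most $R-1$ from $\gamma$. Define $N(\tilde\gamma)$ in the same way in the cover.

**Claim 1.** *The projection is an isomorphism from $N(\tilde\gamma)$ to $N(\gamma)$.*

*Proof of claim.* It suffices to show that the projection is injective on the nodes within distance $R$ of $\tilde\gamma$. Let $x,x'$ be such nodes with the same image, and join them to $z,z'\in\tilde\gamma$ by paths of length at most $R$. The images of $z$ and $z'$ are at distance at most $2R$, so an arc of $\gamma$ of length at most $2R$ joins them.

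This arc and the two projected paths form a contractible closed walk. Its lift starting at $x$ passes through $z$ and $z'$ and ends at $x'$. Hence $x=x'$. ⋄

When $\gamma$ is a path, the cover is the plane or the sphere, so $N(\gamma)$ is planar.

Take a breadth-first spanning tree of $\hat G$ and a spanning tree of the dual that crosses none of its edges. Exactly $g$ edges belong to neither tree. Let $\gamma_1,\dots,\gamma_{2g}$ be the tree paths from their ends to the root. These paths and edges cut the surface into a disc. Thus the $2g+1$ graphs

$$N(\gamma_1),\ \dots,\ N(\gamma_{2g}),\quad G-\textstyle\bigcup_i V(\gamma_i) \tag{1}$$

are planar. By Theorem 4, they have a common transversal $Y$ with $|Y|\le6(2g+1)p$.

**Claim 2.** *There is a signature $\Sigma'$ that agrees with $\Sigma$ on $G-Y$ and makes every facial walk even.*

*Proof of claim.* Put two faces in the same group if they share a node of $Y$, and take the transitive closure. The nodes on the faces of one group have mutual distances at most $2|Y|+2\le R-1$. So they all lie in one of the graphs (1).

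The sum modulo two of the facial walks of the group has all degrees even and contains no edge at $Y$. It therefore has an even number of negative edges, and the group has an even number of odd faces.

The faces of a group are connected in the dual by edges incident with $Y$. Pair up the odd faces within each group, and reverse the signs along dual paths of this kind. ⋄

If $(G,\Sigma')$ is balanced, then $Y$ is a transversal and we are done. We show that the other case is impossible.

Extend $\Sigma'$ to $\hat G$ so that all faces of $\hat G$ are even. The parity of a closed walk then depends only on its homotopy class. Let $\gamma$ be a shortest odd cycle of $\hat G$. It is non-contractible, so its length exceeds $10R$. It is also isometric, since a shortcut would create a shorter odd closed walk.

The associated cover is an open annulus, an open Möbius band, or the projective plane itself. Put $N=N(\tilde\gamma)$. A cycle of $N$ is $\Sigma'$-odd exactly when it is homologous to $\tilde\gamma$ modulo two.

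Call a face of the lifted graph $G$ *near* if its added node is within distance $R-2$ of $\tilde\gamma$. The boundary of a near face lies in $N$. Consider a simple curve that meets $N$ only in nodes and runs from $\tilde\gamma$ to a face that is not near. The first face it enters has distance at most one from $\tilde\gamma$, and each node it passes raises this distance by at most two. So it meets at least $k=R/2-1$ nodes of $N$.

*Case 1: the cover is an annulus.* Every curve from one end to the other crosses $\tilde\gamma$, so it meets $N$ in at least $k$ points. By the planar form of Menger's theorem, $N$ has $k$ disjoint cycles separating the two ends. They are $\Sigma'$-odd, and those that avoid $Y$ are $\Sigma$-odd.

*Case 2: the cover is non-orientable.* If it is a Möbius band, add a point at infinity to obtain the projective plane. Consider a one-sided simple closed curve meeting $N$ only in nodes. It meets $\tilde\gamma$, so if it leaves the near faces, it meets at least $k$ nodes. If it stays in the near faces and meets $j$ nodes, it yields an odd closed walk of length $2j$ in $\hat G$, and again $j\ge k$. Hence $N-Y$ is an Escher graph of order at least $k-|Y|$.

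In both cases, Claim 1 gives $\pi(G)\ge k-|Y|>p$, a contradiction. □

## 5 Covering odd cycles in the presence of vortices

The idea of this section is to replace each passage through a vortex by a path along a surrounding cycle. If the replacement changes parity in many places, we find many disjoint odd cycles.

**Proposition 3.** *An $a$-nearly embedded signed graph has $\tau=O(a^5)\,\pi$.*

*Proof.* Put $d=4a^2+2$. By Lemma 2, we may assume that $G$ is unbalanced and $(a+4)d$-cohesive. Since $\pi\ge1$, we can afford to delete $O(a^3)$ nodes.

We first simplify the surface. Suppose that some non-contractible simple closed curve meets $G_0$ in at most one node and nowhere else. Choose it to cross the discs $D_i$ as few times as possible. It crosses each disc at most once. Indeed, a shortcut between two crossings would split it into two closed curves, one of which is non-contractible.

Delete the node on the curve, and all vortex nodes whose arcs contain a point of the curve. Cut the surface along the curve and cap the new boundaries. Each cap, together with the half-discs attached to it, forms a disc that carries the corresponding parts of the vortices. So the number of discs grows by at most one. If the surface falls apart, keep the part that contains the odd cycles, which cohesion permits.

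Each step lowers the Euler genus. Hence there are at most $a$ steps, there are never more than $2a$ discs, and each step deletes at most $d$ nodes. We may therefore assume that $G$ is $4d$-cohesive with at most $2a$ vortices, and that either the surface is the sphere or $G_0$ has face-width at least two.

Call a block $B$ of $G_0$ *light* if some set of at most $2d$ nodes meets every odd cycle of $G$ that meets $B$. Otherwise call it *heavy*. Bridges and isolated nodes are light blocks.

Suppose that the surface is not the sphere and that the block given by (F1) is light. Delete the corresponding set of at most $2d$ nodes. By cohesion, all remaining odd cycles lie inside a single face of that block and the vortices in this face. We keep only this part, which is nearly embedded in the sphere.

In the sphere, all faces of a 2-connected block are bounded by cycles. So $G$ is now $2d$-cohesive, and one of the following cases holds.

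*Case 1: all blocks are light.* Root the block tree of each component of $G_0$, and remove from each non-root block its parent cut node. This partitions $V(G_0)$ into connected parts. Contracting the parts and discarding loops and parallel edges turns $G_0$ into a forest, and $G$ into a graph $G^*$.

**Claim 3.** *The treewidth of $G^*$ is $O(a^2)$.*

*Proof of claim.* We may assume that there is a vortex. On each $\partial D_i$, choose at least three points, including all nodes of $G_0$ there and all ends of arcs. Inside $D_i$, draw a cycle through copies of these points and a hub adjacent to all copies. Join each node of $G_0$ on $\partial D_i$ to its copy. Now contract the parts as above.

A forest does not separate a surface, so every face of the resulting drawing is incident with a copy. In each face, add a node adjacent to all nodes on that face. Every node is now within distance three of a hub.

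Join the hubs to a common new node using at most $2a$ handles. By (F2), this graph has treewidth $O(a)$. In its tree decomposition, replace each copy by the images in $G^*$ of the at most $a$ vortex nodes whose arcs contain the copied point. Dropping the other auxiliary nodes leaves a tree decomposition of $G^*$. ⋄

The odd cycles of $G$ map to connected subgraphs of $G^*$, and no $\nu+1$ of these are disjoint. By (F3), they are met by $O(a^2)\nu$ nodes of $G^*$. Each such node is a single vortex node or a part of a light block. Hence $\tau=O(a^2d)\nu$.

*Case 2: some heavy block $B$ has all its faces bounded by cycles and homeomorphic to discs.* If $|S|\le2d$, some odd cycle of $G-S$ meets $B$. By cohesion,

$$\text{every component of } G-S \text{ disjoint from } B \text{ is balanced whenever } |S|\le 2d. \tag{2}$$

By Proposition 2, the graph $B$ has a transversal $Y$ of size $O(a^2)\pi$. We extend it to a transversal of $G$.

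Consider first the components of $G-V(B)$ lying in faces of $B$ that contain no disc. Each has at most one neighbour in $B$, so it is balanced by (2). Let $X$ be the set of nodes $u\in V(B)$ that, together with one such component attached to $u$, induce an unbalanced graph. Distinct nodes of $X$ give disjoint odd cycles, so $|X|\le\nu$.

Now let $F$ be one of the at most $2a$ faces of $B$ that contain a disc, and let $u_1,\dots,u_m$ be its boundary cycle. Let $G_F$ consist of the part of $G_0$ in the closure of $F$ and the vortices in $F$. A *separation* of $G_F$ is a pair $(L,M)$ of node sets covering $V(G_F)$ with no edge between $L\setminus M$ and $M\setminus L$. Its order is $|L\cap M|$.

**Claim 4.** *There are separations $(L_j,M_j)$ of $G_F$ of order at most $d$, for $1\le j\le m$, such that $u_1,\dots,u_j\in L_j$ and $u_j,\dots,u_m\in M_j$. The sets $L_j$ increase with $j$, and the sets $M_j$ decrease.*

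*Proof of claim.* Since $B$ is a block, no path of $G_0$ through $F$ joins two nodes of $B$. So for $j<m$, some curve through $F$ joins the edge $u_ju_{j+1}$ to the edge $u_mu_1$ and otherwise avoids $G_0$. After shortcutting, it crosses each disc at most once.

At most $4a^2$ vortex nodes have an arc containing a point of this curve. Together with $u_j$ and $u_m$, they form the required separator. The case $j=m$ is trivial.

For each $j$, choose an admissible separation of minimum order, and subject to this minimize $|L_j|-|M_j|$. For $i<j$, the separation $(L_i\cap L_j,M_i\cup M_j)$ is admissible for $i$, and $(L_i\cup L_j,M_i\cap M_j)$ is admissible for $j$. The sum of the two orders is unchanged, so both have minimum order. Our choice gives $L_i\subseteq L_j$ and $M_j\subseteq M_i$. ⋄

For $i<j$, let the *slab* $\Lambda(i,j)$ be the subgraph of $G_F$ induced by

$$\bigl(V(G_F)\setminus(L_i\cup M_j)\bigr)\cup\{u_{i+1},\dots,u_{j-1}\}.$$

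A slab shrinks when its interval shrinks, and slabs with disjoint open intervals are disjoint. The slab $\Lambda(j-1,j)$ contains no node of $B$ and has at most $2d$ neighbours in $G$, so it is balanced by (2). The same holds for the subgraphs induced by $L_1\setminus M_1$ and $M_m\setminus L_m$.

We now mark some indices. Start with $i=1$. Take the least $j>i$ for which $\Lambda(i,j)$ is unbalanced, mark $j-1$ and $j$, and repeat with $i=j$ for as long as possible. The unbalanced slabs found are disjoint, so there are at most $\nu$ rounds. Also mark $1$, $m$, and every $j$ with $u_j\in Y$. Every slab between consecutive marks is then balanced.

Let $Y^+$ consist of $X\cup Y$ and the separators $L_j\cap M_j$ at all marked indices of all these faces. Then

$$|Y^+|\le \nu+|Y|+2ad\,(2\nu+2+|Y|)=O(a^5)\pi .$$

Suppose that an odd cycle $C$ avoids $Y^+$. Every connected subgraph of $G_F-Y^+$ lies in a slab between consecutive marks, in $L_1\setminus M_1$, or in $M_m\setminus L_m$. This and the choice of $X$ show that $C$ has at least two nodes in $B$.

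So $C$ consists of edges of $B$ and of paths that have no edge in $B$ and meet $B$ only in their two ends. Each such path lies in some $G_F$, and hence in a slab between consecutive marks. Replace it by the boundary path of $F$ that joins its ends within that slab. The new path has the same parity and avoids $Y$.

We obtain an odd closed walk in $B-Y$, a contradiction. Hence $Y^+$ is a transversal. □

## 6 Covering odd cycles without an odd clique minor

We first eliminate large ordinary clique minors. The proof adapts the irrelevant-node idea of Robertson and Seymour [18].

**Lemma 3.** *Let $G$ be critical and $8t$-cohesive, with no odd-$K_t$ minor. Then its underlying graph has no $K_m$ minor, where $m=\max\{m_0,32t+1\}$.*

*Proof.* Suppose otherwise, and let $X$ and the balanced block $U$ be given by Theorem 5. No odd cycle of $G-X$ uses an edge of $U$. By cohesion, all these cycles lie in one component of $(G-X)-E(U)$, and that component has at most one node in $U$.

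Add this node, if it exists, to $X$. We get a set $S$ with $|S|\le8t$ such that the component $W$ of $G-S$ containing $U-S$ is balanced. It contains every branch set that avoids $S$. Reverse signs on a cut so that all edges within $W$ are positive.

Build an unsigned graph $J$ from $W$ by adding two *ports* $x^+,x^-$ for each $x\in S$. Join $x^+$ to the positive neighbours of $x$ in $W$, and $x^-$ to the negative ones.

Choose a separation $(L,M)$ of $J$ with all ports in $L$ and some branch set inside $M\setminus L$. Take it of minimum order, which is at most $16t$, and subject to this with $M\setminus L$ minimal. Pick $v\in M\setminus L$ and a minimum transversal $Y$ containing $v$.

Since $(Y\setminus W)\cup S$ is a transversal, $|Y\cap W|\le8t$. Let $Y'$ consist of $Y\cap W$ and the ports of the nodes of $Y\cap S$. As $m>32t$, some branch set in $W$ avoids both $Y'$ and $L\cap M$. It lies in $M\setminus L$, because branch sets are pairwise adjacent. Let $Q$ be the component of $J[M]-Y'$ that contains it, and put $T=(L\cap M)\setminus Q$.

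The set $(Y'\cap M)\cup(Q\cap L)$ separates $Q\setminus L$ from the rest of $J$. Moreover, $Q\setminus L$ is a proper subset of $M\setminus L$, since it misses $v$. By the choice of $(L,M)$, this new separator is larger than $L\cap M$. That is,

$$|Y'\cap M|>|T|.$$

Obtain $Y^*$ from $Y$ by removing $Y\cap W\cap M$ and adding the nodes of $G$ represented in $T$. Every port in $Y'\cap M$ belongs to $T$ and represents a node already in $Y$. So $|Y^*|<|Y|$.

It remains to see that $Y^*$ is a transversal. Since $G-Y$ is balanced, it has a labelling $s$ by $\pm1$ such that the sign of each edge is the product of the labels of its ends. Put $s(x^\pm)=\pm s(x)$. Then $s$ is constant on $Q$.

Give this constant label to all nodes of $M\setminus L$. An edge of $G-Y^*$ with an end in $M\setminus L$ corresponds to an edge of $J$ whose other end lies in $(M\setminus L)\cup Q$, so it agrees with the new labels. All other edges of $G-Y^*$ lie in $G-Y$ and keep the labels of their ends. Thus $G-Y^*$ is balanced, contradicting the minimality of $Y$. □

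*Proof of Theorem 3.* The inequality $\pi\le\tau$ is part of Lemma 1. Let $m$ be as in Lemma 3, and let $a=t^{O(1)}$ be given for this $m$ by Theorem 6.

Every simple subgraph on $n$ nodes of a torso in Theorem 6 has $O(a)n$ edges. This follows from Euler's formula and the bound on overlapping arcs. So there is $b=O(a)$ such that the nodes of a torso can be ordered with each node having at most $b$ later neighbours. In particular, adjacent bags share at most $b+1$ nodes.

Put $K=\max\{8t,b+1\}$. By Lemma 2, we may assume that $G$ is critical and $K$-cohesive. We may also assume $\tau>K$, since otherwise $\tau\le K\pi$. By Lemma 3, $G$ has a tree decomposition as in Theorem 6.

For each edge of the tree, delete the intersection of its two bags. Odd cycles remain, and by cohesion they all lie on one side. Direct the tree edge towards that side, and let $V_0$ be the bag at a sink. Every component of $G-V_0$ is balanced, and its neighbourhood is a clique of the torso.

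Let $Z$ be a set of at most $a$ nodes whose deletion leaves this torso $a$-nearly embedded. For $u\in V_0\setminus Z$, let $N^+[u]$ consist of $u$ and its later neighbours in the torso. Assign each component of $G-V_0$ that has a neighbour outside $Z$ to the earliest such neighbour. The *cluster* of $u$ is the subgraph induced by $u$ and the components assigned to it. The clusters are connected and disjoint.

An odd cycle cannot lie inside a component of $G-V_0$, and each component assigned to $u$ has all its neighbours in $Z\cup N^+[u]$. Hence

$$\text{every odd cycle of } G-Z \text{ that meets the cluster of } u \text{ meets } N^+[u]. \tag{3}$$

At most $\nu$ clusters are unbalanced. Delete these clusters, the set $Z$ and the unassigned components, and contract each remaining cluster to a node. The result is a signed minor $G'$ of $G$. Up to parallel edges, it is a subgraph of the torso minus $Z$. By Proposition 3, it has a transversal $Y$ of size $O(a^5)\pi(G)$.

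Take $Z$ together with the sets $N^+[u]$, where $u$ ranges over $Y$ and over the nodes with unbalanced clusters. By (3), an odd cycle avoiding all these nodes would give an odd closed walk in $G'-Y$. Therefore

$$\tau(G)\le a+(b+1)(\nu+|Y|)=O(a^6)\,\pi(G).\qquad\square$$

In the remaining proofs we enlarge $c$ as needed.

*Proof of Theorem 1.* The graph $W_{2h}$ of Example 1 is an Escher graph of order at least $h$. Replacing each positive edge by a path of two negative edges gives a subgraph of an odd-$K_t$ with $t=O(h^2)$. So $G$ has no odd-$K_t$ minor.

Each subgraph in the definition of $\pi$ contains an odd cycle and contributes less than $h$. Hence $\pi\le h\nu$, and Theorem 3 applies. □

*Proof of Theorem 2.* Combine Theorem 3 with the inequality $\pi\le7\nu_2$ of Lemma 1. □

*Proof of Proposition 1.* The first statement follows from Theorem 1 and Lemma 1.

If $\mathcal G$ omits some odd-$K_t$, then $\tau=O(\nu_2)$ by Theorem 2, and $\tau=O(\nu_2)$ implies $\tau=O(\tau^*)$. If $\mathcal G$ contains every odd-$K_t$, it contains the graphs of Example 2, on which $\tau/\tau^*$ is unbounded. □

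*Proof of Corollary 1.* We may assume that $G$ is unbalanced, so $\nu_2\ge2$. An odd-$K_t$ contains $\lfloor t/3\rfloor$ disjoint odd triangles. Thus Theorem 2 applies with $t=3\nu_2+3$. □

*Proof of Corollary 2.* A minimum transversal can be found in time $2^{O(\tau)}$ times a polynomial [15]. For each of the $2^\tau$ assignments to its variables, the remaining problem has a balanced signed graph, so its edge relaxation solves it [12]. Theorem 1 bounds $\tau$. □
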